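# Influence Maximization from Few RR Sets under a Prior: A Two-Martingale Approach

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *IMM* algorithm selects $k$ seeds in an $n$-node network from $O(kn\log n/(\varepsilon^2\,OPT))$ reverse reachable (RR) sets and achieves a $(1-1/e-\varepsilon)$-approximation. With unlimited computation, the factor $\varepsilon^{-2}$ is unnecessary. We ask how many RR sets polynomial running time really costs when the network is unknown and RR sets are the data.

We answer this question for networks drawn from a prior under which the next RR set can be simulated efficiently, given the earlier ones. Independent, explicitly listed priors on edge probabilities are an example. For every $\varepsilon\in[0,1/2]$, we give a polynomial-time algorithm that uses
$$O\left(\frac{k\log n}{\varepsilon+1/k}\cdot\frac{n}{OPT}\right)$$
RR sets and succeeds with high probability over the prior and the samples. For $OPT=\Theta(n)$, this bound is optimal at every small constant $\varepsilon>0$ unless NP = RP. Under randomized Gap-ETH and for large fixed $k$, it is optimal within a factor $O(\log^2k)$ down to $\varepsilon=0$. Under that hypothesis, the ratio $1-1/e$ thus takes about $k^2\log n$ RR sets in polynomial time, although $O(k\log n)$ suffice statistically. The lower bounds also hold for algorithms that have no prior.

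## 1. INTRODUCTION

Influence maximization asks for $k$ nodes of a social network that activate as many nodes as possible in expectation. The leading algorithms [3, 19, 20, 21] sample *reverse reachable (RR) sets* and greedily choose nodes that intersect many of them. In particular, *IMM*, due to Tang, Shi, and Xiao [20], reaches the ratio $1-1/e-\varepsilon$ from $O(kn\log n/(\varepsilon^2OPT))$ RR sets, where $OPT$ is the optimal expected influence. Since *IMM* sees the network only through these sets, it also applies when the diffusion parameters are unknown and each RR set must be collected at a cost, as in [9].

The guarantee of *IMM* adds two losses. The term $1/e$ pays for efficient optimization, and the term $\varepsilon$ pays for sampling. An exhaustive search avoids the first loss. It can therefore tolerate a constant sampling error, and it exceeds $1-1/e$ with only $O(kn\log n/OPT)$ RR sets. The entire factor $\varepsilon^{-2}$ is thus spent on saving time. Is such a factor necessary, and is $\varepsilon^{-2}$ the right one?

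**Contributions.** We show that, given a tractable prior, the right factor is $1/\varepsilon$. The reason is that the two losses cannot both be at their worst. If the data leave us undecided between seed sets that reach different audiences, then a mixture of those sets has little overlap, and it can be rounded with a loss below $1/e$. Our results are as follows.

1. For any prior with an efficient *forecaster* of the next RR set, we give a polynomial-time algorithm that replaces $\varepsilon^{-2}$ with $(\varepsilon+1/k)^{-1}$. The prior may underestimate the probability of any network by a factor of $n^k$. (Section 3)
2. We prove a matching lower bound for constant $\varepsilon$ if NP ≠ RP, and a nearly matching one down to $\varepsilon=0$ under randomized Gap-ETH. This yields a nearly quadratic gap between statistical and efficient sample sizes from a worst-case assumption. (Section 4)

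| | ratio $1-1/e-\varepsilon$, small constant $\varepsilon$ | ratio $1-1/e$ |
|---|---|---|
| Unlimited time | $O(k\log n)$ | $O(k\log n)$ |
| *IMM* (no prior) | $O(k\log n/\varepsilon^2)$ | $O(k^3\log n)$ |
| Theorem 1 (with a forecaster) | $O(k\log n/\varepsilon)$ | $O(k^2\log n)$ |
| Theorem 2 (conditional) | $\Omega(k\log n/\varepsilon)$ | $\Omega(k^2\log n/\log^2k)$ |

**Table 1: Number of RR sets when $OPT=\Theta(n)$.**

What we save is data from the true network. We do not improve *IMM*'s running time on a fully known network.

## 2. PRELIMINARIES

### 2.1 Problem Definition

A *network* $G$ consists of $n$ nodes and a diffusion model. Let $\sigma_G(S)$ be the expected number of nodes activated by a seed set $S$, including the seeds. Let $OPT$ be its maximum over sets of size $k$, where $2\le k\le n$. Logarithms are natural unless a base is shown.

In the *independent cascade (IC)* model, each edge $e$ is live independently with probability $p(e)$. A *random RR set* $R$ consists of the nodes that reach a uniformly random root along live edges. It satisfies [3]
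$$\sigma_G(S)=n\cdot\Pr[S\cap R\neq\emptyset].\tag{1}$$
Our algorithm relies only on Equation 1. It therefore covers every model that has the reverse influence sets of [20], including the triggering and continuous-time models.

An *observation* is a random RR set, possibly with side information. Under the IC model, we take it to record the root and the states of all edges that point into $R$, which is what a reverse search sees. Observations are independent and identically distributed given $G$. For a collection $\mathcal R$ of sets, $F_{\mathcal R}(S)$ is the fraction of them that intersect $S$.

**Problem Statement.** A network $G$ is drawn from a known prior $\pi$. Using few observations of $G$, find $k$ nodes $S$ with $\sigma_G(S)\ge(1-1/e-\varepsilon)\,OPT$.

The benchmark is the optimum of the *true* network. We count arithmetic operations and biased coin tosses at unit cost.

### 2.2 Priors and Forecasters

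DEFINITION 1 (FORECASTER). *A forecaster for $\pi$ is a polynomial-time randomized algorithm that, given any number of observations, samples from the conditional distribution of the next RR set when $G\sim\pi$.*

In a *product prior*, the edges of a known graph are partitioned into groups. Each group independently draws its vector of IC probabilities from an explicitly listed distribution.

LEMMA 1. *Every product prior has a forecaster.* □

All proofs are in the appendix.

### 2.3 Revisiting *IMM*

*IMM* first finds a lower bound on $OPT$ by a doubling search. We reuse this step at constant accuracy.

LEMMA 2 ([20], Lemmas 6–9). *For $\delta\le1/n$, a polynomial-time procedure returns $LB\ge1$ such that, with probability at least $1-\delta$, we have $\Omega(OPT)\le LB\le OPT$ and the procedure uses $O((k\log n+\log(1/\delta))\,n/OPT)$ RR sets.* □

Each test in this search has a fixed sample size, so the issue raised by Chen [5] does not affect it.

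*IMM* then runs the greedy algorithm, whose exact ratio $\rho_k=1-(1-1/k)^k$ satisfies
$$1-\frac1e+\frac1{6k}\ \le\ \rho_k\ \le\ 1-\frac1e+\frac1k.\tag{2}$$
Hence it reaches $1-1/e$ when run at accuracy $\Theta(1/k)$. This explains the entry $k^3$ in Table 1.

## 3. PROPOSED SOLUTION

Our algorithm has two phases.

1. **Forecasting.** Before each observation, it computes a randomized seed set that is nearly optimal for the forecast of that observation.
2. **Node Selection.** It draws a few seed sets from these solutions and returns the one that does best on fresh RR sets.

### 3.1 Seed Lotteries

A *lottery* $x$ is a probability distribution on the nodes. If we draw $k$ nodes independently from $x$, they intersect $R$ with probability
$$\phi(x,R)=1-(1-x(R))^k.$$
Let $u_O$ be the uniform lottery on a size-$k$ set $O$. Then
$$\phi(u_O,R)\ge\rho_k\quad\text{whenever }O\cap R\ne\emptyset.\tag{3}$$

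The function $\phi$ is concave in $x$, with gradients of norm at most $k\sqrt n$. Suppose that we can sample $R$, and let $\Phi(x)=\mathbb E[\phi(x,R)]$. Then $O(nk^2/\eta^2)$ steps of projected stochastic gradient ascent [15] give a random lottery $x$ with $\mathbb E[\Phi(x)]\ge\max\Phi-\eta$. We call such a lottery *$\eta$-optimal*. It has an advantage over every lottery that behaves differently from it.

LEMMA 3. *Let $x$ be $\eta$-optimal for the distribution of $R$ and independent of $R$. For any lottery $u$, the difference $\zeta=\phi(x,R)-\phi(u,R)$ satisfies*
$$\mathbb E[\zeta]\ge\mathbb E[\zeta^2]/8-2\eta.\qquad\square$$

### 3.2 Two Martingale Views of RR Sets

Let $R_1,R_2,\ldots$ be the RR sets of successive observations. Let $x_i$ be $\eta$-optimal for the forecast of $R_i$, computed from the first $i-1$ observations with fresh coins. For each size-$k$ set $O$, define
$$\zeta_i^O=\phi(x_i,R_i)-\phi(u_O,R_i),\qquad Z_i^O=\zeta_i^O-(\zeta_i^O)^2/16.$$

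We analyze $\sum_iZ_i^O$ in two ways. In the first view, $G$ is hidden. The forecasts are then correct, and Lemma 3 applies at every step.

LEMMA 4. *Let $G$ be drawn from any distribution $\pi'\le n^k\pi$. With probability at least $1-\delta$, for every size-$k$ set $O$ and every $\theta$,*
$$\sum_{i\le\theta}Z_i^O\ \ge\ -2\eta\theta-20\log(n^{2k}/\delta).\qquad\square$$

In the second view, $G$ is fixed. The forecasts may now be far from correct, but the $R_i$ are independent. Let $\Phi_G(x)=\mathbb E[\phi(x,R)\mid G]$.

LEMMA 5. *Fix $G$ and $O$. With probability at least $1-\delta$, for every $\theta$,*
$$\sum_{i\le\theta}\big(\Phi_G(x_i)-\Phi_G(u_O)\big)\ \ge\ \sum_{i\le\theta}Z_i^O-16\log(1/\delta).\qquad\square$$

The quadratic advantage gained in the first view pays for the variance in the second, so no term of order $\sqrt\theta$ appears. The forecasts need not converge to the true distribution, and the number of unknown parameters plays no role.

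### 3.3 Putting It Together

**Algorithm 1: ForecastIM**$(k,\varepsilon,\ell)$

1. Set $\delta=n^{-\ell}/5$, $\xi=(\varepsilon+\frac1{6k})/4$, and $\eta=\xi/(4n)$.
2. Obtain $LB$ from Lemma 2, and discard the observations used.
3. Set $\theta=\lceil80n(k\log n+\log(1/\delta))/(\xi\cdot LB)\rceil$.
4. For $i=1,\ldots,\theta$, compute $x_i$ with the forecaster and then take observation $i$.
5. Generate $J=\lceil\log(1/\delta)/\xi\rceil$ independent candidates. For each, choose $i\le\theta$ uniformly and draw $k$ nodes from $x_i$.
6. Take a collection $\mathcal R$ of $\lceil3n\log(2J/\delta)/(\xi^2LB)\rceil$ fresh RR sets.
7. Return the candidate that maximizes $F_{\mathcal R}$, padded to size $k$.

THEOREM 1. *Let $\pi$ have a forecaster, and let $G$ be drawn from $\pi$, or from any $\pi'\le n^k\pi$. Let $\varepsilon\in[0,1/2]$, $\ell\ge1$, and $\bar\varepsilon=\varepsilon+1/k$. Algorithm 1 runs in polynomial time. With probability at least $1-n^{-\ell}$ over $G$, the observations, and its coins, it returns a $(1-1/e-\varepsilon)$-approximation after*
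$$O\left(\Big(\frac{k}{\bar\varepsilon}+\frac{\ell}{\bar\varepsilon^{2}}\Big)\frac{n\log n}{OPT}\right)$$
*observations. For constant $\ell$, this is $O(kn\log n/(\bar\varepsilon\,OPT))$.* □

On efficiently generated networks, only cryptographic hardness can prevent this sample size.

COROLLARY 1. *Suppose that infinitely-often one-way functions do not exist. Let $\pi_n$ be a polynomial-time samplable prior on $n$-node IC networks with dyadic edge probabilities. For $G\sim\pi_n$ and all large $n$, the conclusion of Theorem 1 with $\ell=1$ holds with probability at least $1-2/n$, even if no forecaster is supplied.* □

## 4. LOWER BOUNDS

Our hard instances use simple product priors. In a *two-type prior*, each node of a known graph is independently *reliable* with a given probability, and *ordinary* otherwise. Edges out of reliable nodes have probability $1$, and all other edges have probability $1-\lambda$.

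We call an algorithm *$\varepsilon$-successful* if it returns a $(1-1/e-\varepsilon)$-approximation with probability at least $2/3$ on every two-type prior under which $OPT\ge n/4$ always holds. Any algorithm that has this guarantee on every fixed network is $\varepsilon$-successful, since it may ignore the prior.

We use *randomized Gap-ETH* in the following standard form [7, 14]. There are constants $\alpha,\beta>0$ and $D$ such that no bounded-error algorithm with running time $O(2^{\alpha m})$ solves the following task. Given a 3-CNF formula with $m$ clauses, in which each variable occurs in at most $D$ clauses, decide whether it is satisfiable or every assignment violates at least $\beta m$ clauses.

THEOREM 2. *(a) If NP ≠ RP, then for every rational $\varepsilon\in(0,1/24]$, no polynomial-time algorithm is $\varepsilon$-successful for all $k$ with at most $k\log n/(528\varepsilon)$ observations.*

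*(b) Assume randomized Gap-ETH. For every $t\ge1$ there are $c_t>0$ and $k_t$ with the following property. For every fixed $k\ge k_t$ and rational $\varepsilon\in[0,1/24]$, no $O(n^t)$-time algorithm is $\varepsilon$-successful with at most*
$$c_t\cdot\frac{k\log n}{\varepsilon+(\log^2k)/k}$$
*observations.* □

In part (b), the constant hidden in $O(n^t)$ may depend arbitrarily on $k$.

### 4.1 From Few RR Sets to Better Coverage

DEFINITION 2 (GAP COVER). *An instance of $\gamma$-GapCover consists of a node set $U$, a collection $\mathcal R$ of subsets of $U$, and a budget $k$. Its size is $M=\max\{|U|,|\mathcal R|,k\}$. The task is to distinguish two cases.*

- *Yes: some $k$ nodes together intersect every set in $\mathcal R$, and each of them lies in at most a $2/k$ fraction of the sets.*
- *No: $F_{\mathcal R}(S)\le1-1/e+\gamma$ whenever $|S|\le k$.*

LEMMA 6. *Fix rationals $\varepsilon\ge0$ and $\gamma>0$ with $\lambda=6\varepsilon+12\gamma\le1/2$. Suppose that an $O(n^t)$-time algorithm is $\varepsilon$-successful with at most $k\log n/(44\lambda)$ observations. Then $\gamma$-GapCover with the same budget has an $O(M^{10t+20})$-time randomized algorithm with one-sided error.* □

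The idea is to make many copies of each node, a few of which are reliable. The optimum uses reliable copies, but an algorithm with few observations cannot locate them. To come close to $1-1/e$ with ordinary copies, it must in effect exceed $1-1/e$ on the original instance.

### 4.2 A Gap of Nearly $1/k$

For constant $\gamma$, GapCover is NP-hard [10]. Reaching $\varepsilon=0$ with a quadratic bound requires $\gamma$ close to $1/k$, which the results in [6, 10, 14] do not provide. We therefore prove the following.

LEMMA 7. *Assume randomized Gap-ETH. For every $t\ge2$ there is $C_t$ such that, for every sufficiently large fixed $k$ and $\gamma\in[C_t(\log^2k)/k,\,1/e)$, $\gamma$-GapCover with budget $k$ has no bounded-error $O(M^t)$-time algorithm.* □

**Agents and labels.** Fix a rational $p\in(0,1/2)$. Take $k$ large in terms of $p,\beta,D$, and let $m\to\infty$. As in [7, 14], there are $k$ *agents*, and each clause is given to each agent independently with probability $p$. Let $A(c)$ be the set of agents that hold clause $c$. Let $A(z)$ be the set of agents that hold some clause containing variable $z$.

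A *label* of agent $a$ is an assignment to the variables of its clauses that satisfies those clauses. We call $a$ the *owner* of the label. The node set $U$ is the set of all labels.

Let $\mu_q$ be the distribution of a subset of $[k]$ that contains each agent independently with probability $q$. Each $A(z)$ has distribution $\mu_q$ for one of $D$ values $q\in[p,1)$, and it depends on boundedly many other such sets. There are at most $3m$ variables. Applying Chebyshev's inequality to each of the $2^k$ subsets, we find that with probability $1-o(1)$, every family $\mathcal X\subseteq2^{[k]}$ satisfies
$$|\{c:A(c)\in\mathcal X\}|\le2m\,\mu_p(\mathcal X),\qquad|\{z:A(z)\in\mathcal X\}|\le6m\max_{q\ge p}\mu_q(\mathcal X).\tag{4}$$
We assume Equation 4 from now on. In particular, each agent holds at most $2pm$ clauses, so $|U|\le k2^{6pm}$.

**Elimination.** For $P\subseteq[k]$, let $V_P=\{z:A(z)\supseteq P\}$. For every $P$ with $|P|\ge2$ and every assignment $\tau$ to $V_P$, choose $h(P,\tau)\in P$ uniformly and independently.

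Each label runs its own elimination, starting from $P=[k]$. While its owner is in $P$ and $|P|\ge2$, it removes $h(P,\tau)$ from $P$, where $\tau$ is the label's restriction to $V_P$. Let $R$ be the set of labels whose owners are the last agent left in their own runs.

The $k$ restrictions of a satisfying assignment follow a common run. Hence exactly one of them is in $R$, each with probability $1/k$.

Now fix any set $S$ of at most $k$ labels. For distinct $a,b\in P$, let $\nu_{ab}(P)$ count the assignments to $V_P$ that are restrictions both of a label of $a$ in $S$ and of a label of $b$ in $S$. Let $\bar\nu_{ab}(r)$ be its average over the size-$r$ sets $P\supseteq\{a,b\}$. Coverage beyond $\rho_k$ requires such agreements.

LEMMA 8.
$$\Pr[S\cap R\ne\emptyset]\le\rho_k+\frac{16}{k(k-1)}\sum_{r=2}^k\frac1{r(r-1)}\sum_{\{a,b\}}\bar\nu_{ab}(r).\qquad\square$$

Call two labels with distinct owners *near* if they disagree on at most $12m/k^3$ common variables, and *far* otherwise.

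LEMMA 9. *Two far labels with owners $a,b$ agree on $V_P$ for at most a fraction $16(r-2)\log k/(pk)$ of the size-$r$ sets $P\supseteq\{a,b\}$.* □

For each pair of agents, choose a maximum matching of near pairs between their labels in $S$. Let $H$ be the graph on $S$ formed by all these matchings.

LEMMA 10. *If every assignment violates at least $\beta m$ clauses, then $H$ has at most $(120/p)\,k\log k\log_2k$ edges.* □

These three lemmas bound the coverage in the No case by $\rho_k+O(\log^2k/(pk))$, which leads to Lemma 7.

## 5. RELATED WORK

Borgs et al. [3] introduce reverse sampling. *TIM* [21], *IMM* [5, 20], and *OPIM-C* [19] refine it, and their worst-case numbers of RR sets all grow as $k/\varepsilon^2$. Seddighin [18] and Zhang [23] remove the factor $k$ from the running time on a known network, which is a different resource from ours. Sadeh et al. [17] bound the number of forward simulations, and Eckles et al. [9] treat network information as costly. Karimi et al. [13] optimize a concave relaxation of stochastic coverage by stochastic gradients, with $\varepsilon^{-2}$ dependence.

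Several ingredients of Section 3 are known. Optimizing the expected value of $k$ independent draws is Dughmi's convex rounding [8]. Lemma 3 follows the usual derivation of a variance bound from curvature [1]. Averaging sequential predictions gives fast rates in model aggregation [12], and quadratic corrections make such rates hold with high probability [22]. Applied directly here, those methods would maintain a weight for each of the $\binom nk$ seed sets. Lemma 4 lets a forecaster take the place of these weights. Bayesian bounds that depend on the number of actions, and not on the number of parameters, appear in [16].

Blanc et al. [2] derive computational-statistical tradeoffs from NP-hardness for concept classes constructed for that purpose. Theorem 2 gives such a tradeoff for a standard optimization problem.

Feige [10] proves the hardness of maximum coverage for constant $\gamma$. Cohen-Addad et al. [6] and Manurangsi [14] extend it to algorithms parameterized by $k$. In Section 4.2, the random distribution of clauses and the use of approximate agreement come from [7, 14]. Hashing a shared assignment to an agent comes from Feige's partition systems, which choose the winner in one step, whereas we remove one agent at a time. The layered exposure in the proof of Lemma 10 follows an idea of Censor-Hillel et al. [4].

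## 6. CONCLUSION

Given a prior with a forecaster, polynomial-time influence maximization needs $O(kn\log n/((\varepsilon+1/k)OPT))$ RR sets. For $OPT=\Theta(n)$, this is optimal at small constant $\varepsilon$ if NP ≠ RP, and within $O(\log^2k)$ of optimal down to $\varepsilon=0$ under randomized Gap-ETH.

We do not determine the answer without a prior. In that setting, for the ratio $1-1/e$, it lies between our conditional $\Omega(k^2\log n/\log^2k)$ and *IMM*'s $O(k^3\log n)$. We have also not optimized the running time of Algorithm 1 or evaluated it experimentally.

## APPENDIX

**Proof of Lemma 1.** Suppose that edge $e$ was seen live $a_e$ times and not live $b_e$ times. The likelihood is proportional to $\prod_ep(e)^{a_e}(1-p(e))^{b_e}$, which factors over the groups. Hence the posterior is a product distribution, obtained by reweighting each list. The forecaster draws a network from it and generates one RR set. □

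**Proof of Lemma 3.** Let $a,b\in[0,1]$. Since $y^{k/2}$ is convex,
$$\frac{a^k+b^k}2-\Big(\frac{a+b}2\Big)^k\ge\frac{a^k+b^k}2-\Big(\frac{a^{k/2}+b^{k/2}}2\Big)^2=\frac{(a^{k/2}-b^{k/2})^2}4\ge\frac{(a^k-b^k)^2}{16}.$$
With $a=1-x(R)$ and $b=1-u(R)$, this reads
$$\phi\big(\tfrac{x+u}2,R\big)\ge\phi(x,R)-\zeta/2+\zeta^2/16.$$
The left side has expectation at most $\max\Phi\le\mathbb E[\phi(x,R)]+\eta$. Taking expectations and rearranging proves the lemma. □

**Proof of Lemma 4.** We use Ville's inequality: a nonnegative supermartingale that starts at 1 ever reaches $y$ with probability at most $1/y$.

First let $G\sim\pi$. Fix $O$ and omit the superscript. Let $\mathbb E_i$ condition on the first $i-1$ observations and lotteries, but not on $G$. The lotteries are functions of earlier observations and independent coins. Under this conditioning, $R_i$ therefore follows the forecast and is independent of $x_i$. Lemma 3 gives
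$$\mathbb E_i[Z_i]\ge\mathbb E_i[\zeta_i^2]/16-2\eta.$$
We have $|Z_i|\le\frac{17}{16}|\zeta_i|$, and $e^y\le1+y+y^2$ for $|y|\le1$. Since $(17/16)^2/400<1/320$,
$$\mathbb E_i\big[e^{-Z_i/20}\big]\le1+\frac\eta{10}-\frac{\mathbb E_i[\zeta_i^2]}{320}+\frac{(17/16)^2\,\mathbb E_i[\zeta_i^2]}{400}\le e^{\eta/10}.$$
Thus $\exp\big(-\frac1{20}\sum_{i\le\theta}(Z_i+2\eta)\big)$ is a supermartingale. By Ville's inequality and a union bound over at most $n^k$ sets $O$, the stated event fails with probability at most $\delta n^{-k}$. Replacing $\pi$ with $\pi'$ multiplies the probability of any event by at most $n^k$. □

**Proof of Lemma 5.** Now condition on $G$, the first $i-1$ observations, and $x_1,\ldots,x_i$. The conditional mean of $\zeta_i$ is $d_i=\Phi_G(x_i)-\Phi_G(u_O)$. For $y\ge-1/2$ we have $e^{y-y^2}\le1+y$. Taking $y=\zeta_i/16$ gives $e^{Z_i/16}\le1+\zeta_i/16$, whose conditional mean is at most $e^{d_i/16}$. Hence $\exp\big(\frac1{16}\sum_{i\le\theta}(Z_i-d_i)\big)$ is a supermartingale, and Ville's inequality applies. □

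**Proof of Theorem 1.** Apply Lemma 5 conditionally on $G$, with $O$ an optimal seed set of $G$. The events of Lemmas 2, 4, and 5 hold together with probability at least $1-3\delta$. The last two hold for all $\theta$, so it does not matter that $\theta$ depends on $LB$. Assume all three events.

Equations 1 and 3 give $n\Phi_G(u_O)\ge\rho_kOPT$. Each candidate therefore has mean influence
$$\frac n\theta\sum_{i\le\theta}\Phi_G(x_i)\ge\rho_kOPT-2\eta n-\frac{40n(k\log n+\log(1/\delta))}\theta\ge(\rho_k-\xi)\,OPT.$$
No candidate has influence above $OPT$. So each has influence at least $(\rho_k-2\xi)OPT$ with probability at least $\xi$, and some candidate does with probability at least $1-\delta$.

For each candidate $S$, Bernstein's inequality gives
$$\Pr\big[\,|nF_{\mathcal R}(S)-\sigma_G(S)|>\xi\,OPT\,\big]\le2\exp\big(-|\mathcal R|\,\xi^2OPT/(3n)\big)\le\delta/J.$$
With total probability at least $1-5\delta$, the output thus has influence at least $(\rho_k-4\xi)OPT$. By Equation 2, this is at least $(1-1/e-\varepsilon)OPT$.

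The number of observations follows from $LB=\Omega(OPT)$, $\xi=\Theta(\bar\varepsilon)$, and $\log(J/\delta)=O(\ell\log n)$. The simplified bound uses $1/\bar\varepsilon\le k$. The running time is always polynomial because $LB\ge1$ and $\xi\ge1/(24k)$. □

**Proof of Corollary 1.** By [11], the assumption has the following consequence. For every polynomial-time function $f$ and constant $c$, there is a polynomial-time randomized algorithm $B$ such that, for uniform strings $w$ of every large length, $(w,f(w))$ and $(B(1^{|w|},f(w)),f(w))$ are within statistical distance $|w|^{-c}$.

Let $w$, padded to length at least $n$, encode an index $i\le2^{\lceil4\log_2n\rceil}$ and the coins that generate $G$ and $i-1$ observations. Let $f(w)$ consist of $1^n$, $i$, and these observations. To forecast, run $B$, read off a network, and generate a fresh RR set from it.

For each $i$, the expected statistical distance from an exact forecast is at most $2n^{4-c}$. For large $n$, Algorithm 1 has at most $n^4$ rounds, each with at most $n^8$ forecasts. With $c=18$, the exact and approximate executions can be coupled to coincide except with probability $2/n^2\le1/n$. □

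**Proof of Lemma 6.** If a node lies in more than a $2/k$ fraction of $\mathcal R$, remove it from all sets. This preserves both cases. All asymptotics below are as $M\to\infty$.

*The prior.* Create $M^8$ *sources* for each $v\in U$, and $|U|M^8$ *sinks* for each set in $\mathcal R$. Join every source of $v$ to every sink whose set contains $v$. Let $L$ be the number of sinks. Then $L\ge n/2$ and $n\le2M^{10}\le M^{11}$.

Each node is reliable with probability $M^{-6}$, and edges out of ordinary nodes have probability $1-\lambda$. Draw $G$ from this prior and generate $\lfloor k\log M/(4\lambda)\rfloor$ observations, which is at least as many as the algorithm uses. Run the algorithm, enforcing its time and sample limits. Let $S$ be its output, padded to size $k$.

*The test.* Discard each member of $S$ independently with probability $\lambda$, and let $j$ be the number discarded. Let $T\subseteq U$ consist of the nodes that have a source among the remaining members. Extend $T$ by $j$ greedy steps on $\mathcal R$. Repeat this experiment $M$ times, and accept if some resulting set has coverage above $1-1/e+\gamma$. These sets have size at most $k$, so a No instance is never accepted.

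*The algorithm misses the reliable sources.* Consider a Yes instance. We always have $OPT\ge(1-\lambda)L\ge n/4$, so the algorithm's guarantee applies. Every $v$ has a reliable source with probability at least $1-Me^{-M^2}$, and in that case $OPT\ge L$.

Let $N_v$ count the observations rooted at a sink whose set contains $v$. It is binomial with mean at most $\log M/(2\lambda)$. By the Chernoff bound,
$$\Pr[N_v\ge2\log M/\lambda]\le(e/4)^{2\log M/\lambda}\le M^{-3/2}.$$
So with probability $1-o(1)$, we have $(1-\lambda)^{N_v}\ge e^{-2\lambda N_v}\ge M^{-4}$ for all $v$. Given such observations, Bayes' rule bounds the probability that any particular source is reliable by
$$\frac{M^{-6}}{(1-M^{-6})M^{-4}}\le\frac2{M^2}.$$
The set $S$ depends only on the observations and the algorithm's coins, and $k\le M$. Hence $S$ contains a reliable source with probability $o(1)$.

*The test accepts.* With probability at least $2/3-o(1)$, all sources in $S$ are ordinary and $\sigma_G(S)\ge(1-1/e-\varepsilon)L$. Fix such an $S$. A sink outside $S$ is activated with exactly the probability that $T$ intersects its set. Therefore $\sigma_G(S)\le k+L\cdot\mathbb E[F_{\mathcal R}(T)]$, which gives
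$$\mathbb E[1-F_{\mathcal R}(T)]\le1/e+\varepsilon+o(1).$$
Since $k$ nodes cover $\mathcal R$, each greedy step multiplies the uncovered fraction by at most $1-1/k$. As more members are discarded, $1-F_{\mathcal R}(T)$ increases and $(1-1/k)^j$ decreases. By Harris's inequality, the expected uncovered fraction after the extension is at most
$$\mathbb E[1-F_{\mathcal R}(T)]\cdot(1-\lambda/k)^k\le\big(\tfrac1e+\varepsilon+o(1)\big)e^{-\lambda}\le\tfrac1e+\varepsilon-\tfrac\lambda6+o(1)=\tfrac1e-2\gamma+o(1).$$
By Markov's inequality, each experiment accepts with probability at least $\gamma$ for large $M$. So the test accepts with probability at least $2/3-o(1)$. The graph has at most $M^{19}$ edges, which gives the stated running time. □

**Proof of Lemma 8.** *One removal.* Let $r\ge2$. Let $s_1,\ldots,s_r$ be nonnegative integers with sum $s\ge1$, of which $w$ are nonzero. With the convention $0^0=1$, we claim that
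$$\psi:=\frac1r\sum_a\Big(1-\frac1{r-1}\Big)^{s-s_a}\ \ge\ \Big(1-\frac1r\Big)^s-\frac{16\binom w2}{r^2(r-1)^2}.\tag{5}$$
For $r=2$, either $w=1$ and $\psi=1/2$, or the right side is negative.

For $r\ge3$, put $u=1/(r(r-2))$ and $v=ru\le1$. Jensen's inequality over the nonzero $s_a$ gives
$$\psi=\Big(1-\frac1r\Big)^s(1+u)^{-s}\cdot\frac1r\sum_a(1+v)^{s_a}\ge\Big(1-\frac1r\Big)^se^{g(s/w)},$$
where
$$g(y)=\log\Big(1-\frac wr+\frac wr(1+v)^y\Big)-yw\log(1+u).$$
The function $g$ is convex, $g(0)=0$, and $g(1)=\log(1+wu)-w\log(1+u)\ge-w^2u^2/2$. Since $s/w\ge1$, it follows that $g(s/w)\ge(s/w)g(1)$. There are three cases.

- If $w=1$, then $g(1)=0$, so $\psi\ge(1-1/r)^s$.
- If $2\le w\le r/3$, we use $(1+v)\log(1+v)\ge v+v^2/3$. It gives $g'(1)\ge wu\frac{1+v/3}{1+wu}-wu\ge0$. Hence $g(s/w)\ge g(1)$, and $(1-1/r)^s-\psi\le w^2u^2/2$.
- If $w\ge2$ and $w>r/3$, we use $s(1-1/r)^s\le r/e$. It gives $(1-1/r)^s-\psi\le rwu^2/(2e)\le w^2u^2$.

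Equation 5 follows, because $w^2\le4\binom w2$ for $w\ge2$ and $u\le2/(r(r-1))$.

*All removals.* Run the eliminations of the labels in $S$ in parallel. At *level $r$*, a label is alive if its run has reached a size-$r$ set that contains its owner. Group the alive labels into *classes* by their current pair $(P,\tau)$, and let $w_K$ be the number of owners in class $K$.

Let $Y_r$ be $1-1/r$ raised to the number of labels alive at level $r$. Then $Y_k\ge1-\rho_k$, and $Y_1$ is the indicator of $S\cap R=\emptyset$.

Different classes at level $r$ read different entries of $h$, none of which was read before. Given the higher levels, the mean of $Y_{r-1}$ is therefore a product with one factor $\psi$ per class. Both $\psi$ and $(1-1/r)^s$ lie in $[0,1]$, so the errors in Equation 5 at most add up:
$$\mathbb E[Y_{r-1}]\ge\mathbb E[Y_r]-\frac{16}{r^2(r-1)^2}\,\mathbb E\Big[\sum_K\binom{w_K}2\Big].\tag{6}$$

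Fix $(P,\tau)$ with $|P|=r$. For $P'\supseteq P$ we have $V_{P'}\subseteq V_P$. Hence all labels with owner in $P$ and restriction $\tau$ follow the same run for as long as its set contains $P$. That run reaches $P$ with probability $1/\binom kr$. Consequently,
$$\mathbb E\Big[\sum_K\binom{w_K}2\Big]=\binom kr^{-1}\sum_{|P|=r}\ \sum_{\{a,b\}\subseteq P}\nu_{ab}(P)=\frac{r(r-1)}{k(k-1)}\sum_{\{a,b\}}\bar\nu_{ab}(r).$$
Summing Equation 6 over $r$ proves the lemma. □

**Proof of Lemma 9.** Let $\mathcal A$ be the family of sets $Q\subseteq[k]\setminus\{a,b\}$ such that the two labels agree on $V_{Q\cup\{a,b\}}$. It is closed under taking supersets. Put $j=r-2$, and let $\omega$ be the fraction of size-$j$ sets that are in $\mathcal A$. If $j=0$, then $\omega=0$. Otherwise, put $L=\lfloor pk/(4j)\rfloor$.

Let $X\sim\mu_q$ with $q\ge p$. The set $X\setminus\{a,b\}$ has at least $pk/4$ elements except with probability $e^{-pk/16}\le k^{-3}$. A uniform set of any such size can be generated by taking the union of $L$ independent uniform size-$j$ sets and adding random elements. Hence
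$$\Pr[X\setminus\{a,b\}\notin\mathcal A]\le e^{-\omega L}+k^{-3}.$$
Every variable $z$ on which the labels disagree has $A(z)\setminus\{a,b\}\notin\mathcal A$. Equation 4 thus gives $12m/k^3\le6m(e^{-\omega L}+k^{-3})$, so $\omega L\le3\log k$. Finally, $\omega\cdot pk/(4j)\le\omega(L+1)\le4\log k$. □

**Proof of Lemma 10.** Put $\Delta=120\log k/p$, and suppose that $H$ has more than $\Delta k\log_2k$ edges. By construction, the neighbors of any vertex of $H$ have distinct owners.

*Step 1: an expanding subgraph.* We claim that $H$ has an induced subgraph $H'$, with at least two vertices, in which at least $\Delta|W|$ edges leave every set $W$ of at most half the vertices. Otherwise, we could split $H$ along violating cuts until only single vertices remain, charging each cut to its smaller side. A vertex is charged at most $\log_2k$ times, and less than $\Delta$ each time. This contradicts the number of edges.

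*Step 2: connectivity under sampling.* For $X\subseteq[k]$, let $H'[X]$ be the subgraph induced by the labels whose owners are in $X$. We show that for $X\sim\mu_q$ with $q\ge p$, it is nonempty and connected with probability at least $1-2/k$.

Let $T=\lceil4\log k\rceil\le5\log k$. Select the agents of $X$ in independent layers: one at rate $p/2$, then $2T$ at rate $p/(4T)$, and a last one that brings the total rate to $q$. A vertex is *selected* when its owner is.

Every vertex has at least $\Delta$ neighbors. So except with probability $ke^{-p\Delta/2}\le1/k$, every vertex has a selected neighbor after the first layer. Assume this. Later selections then create no new components.

Suppose that there are $\kappa\ge2$ components before some pair of layers. Attach every unselected vertex to an adjacent component, which partitions $H'$ into $\kappa$ *cells*. At least $\kappa-1$ cells contain at most half the vertices. Fix such a cell $W$. Call a vertex of $W$ *exposed* if it has at least $\Delta/2$ neighbors outside $W$, and let $B$ be the set of owners of exposed vertices.

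Either $B$ contains a selected agent, or $|B|>\Delta/2$. To see this, suppose that it contains none. The set $W'$ of vertices in $W$ with owners outside $B$ then includes the component of $W$, so it is nonempty. Each vertex of $W'$ has fewer than $\Delta/2$ neighbors outside $W$ and at most $|B|$ neighbors in $W\setminus W'$. The expansion of $W'$ forces $|B|>\Delta/2$.

Thus, after the first layer of the pair, some exposed vertex is selected except with probability $e^{-p\Delta/(8T)}\le e^{-3}$. After the second, one of its neighbors outside $W$ is selected except with probability $e^{-3}$. So the component of $W$ merges with another with probability at least $0.9$.

The number of components falls by at least half the number that merge. Each pair of layers therefore multiplies $\kappa-1$ by at most $0.55$ in expectation. After $T$ pairs, its expectation is at most $k\cdot0.55^T\le1/k$, which completes this step.

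*Step 3: an assignment.* Let $\mathcal X$ be the family of sets $X$ for which $H'[X]$ is empty or disconnected. Call a variable $z$ *bad* if $A(z)\in\mathcal X$, or if the two ends of some edge of $H'$ disagree on $z$. By Equation 4 and the definition of near pairs, at most
$$\frac{12m}k+\binom k2\frac{12m}{k^3}\le\frac{18m}k$$
variables are bad. For any other variable $z$, all labels in $H'[A(z)]$ give $z$ the same value. Assign that value to $z$, and set the bad variables arbitrarily.

Suppose that a clause $c$ has no bad variable and $A(c)\notin\mathcal X$. Then some label in $H'$ satisfies $c$ and agrees with our assignment on its variables. By Equation 4, at most $4m/k$ clauses have $A(c)\in\mathcal X$. Hence at most $(4+18D)m/k<\beta m$ clauses are violated, a contradiction. □

**Proof of Lemma 7.** Choose $p<\alpha/(6t)$, and suppose first that every assignment violates at least $\beta m$ clauses.

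For each assignment counted by $\nu_{ab}(P)$, pick one pair of labels that witnesses it. These pairs are disjoint, so the near ones form a matching. Hence $\sum_{\{a,b\}}\bar\nu_{ab}(r)$ is at most the number of edges of $H$ plus the sum, over far pairs in $S$, of their agreement fractions. We have $\sum_r\frac1{r(r-1)}\le1$ and $\sum_r\frac{r-2}{r(r-1)}\le\log k$. Lemmas 8–10 therefore give, for every $|S|\le k$,
$$\Pr[S\cap R\ne\emptyset]\le\rho_k+\frac{16}{k(k-1)}\left(\frac{120\,k\log k\log_2k}p+\binom k2\frac{16\log^2k}{pk}\right)=\rho_k+O\Big(\frac{\log^2k}{pk}\Big).$$

Let $\mathcal R$ consist of $M=k2^{\lceil6pm\rceil}$ independent copies of $R$. Drawing entries of $h$ only when needed, we can construct it in $M^2\,\mathrm{poly}(m)$ time. By Hoeffding's inequality and a union bound, with probability $1-o(1)$, $F_{\mathcal R}(S)$ is within $1/k$ of its mean for all $|S|\le k$.

In that case, Equation 2 shows that we have a No instance for a suitable $C_t=O(1/p)$. If the formula is satisfiable instead, the restrictions of a satisfying assignment witness a Yes instance. An $O(M^t)$-time algorithm would thus decide the formula in time $2^{6ptm}\,\mathrm{poly}(m)=O(2^{\alpha m})$, contradicting Gap-ETH. □

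**Proof of Theorem 2.** (a) The proof of Theorem 5.3 in [10] shows that, for every constant $\gamma>0$, it is NP-hard to distinguish set systems whose universe is partitioned by $k$ of the sets, all of equal size, from those in which any $k$ sets cover at most a $1-1/e+\gamma$ fraction. Exchanging the roles of sets and elements shows that $\gamma$-GapCover is NP-hard. Apply Lemma 6 with $\gamma=\varepsilon/2$, so that $\lambda=12\varepsilon\le1/2$.

(b) Let $C$ be the constant of Lemma 7 for the exponent $10t+20$. Choose a rational $\gamma$ between $C(\log^2k)/k$ and twice that value. For large $k$ we have $\gamma\le1/24$, so $\lambda=6\varepsilon+12\gamma\le1/2$. By Lemmas 6 and 7, no $O(n^t)$-time algorithm is $\varepsilon$-successful with at most $k\log n/(44\lambda)$ observations. Since $\lambda\le(6+24C)(\varepsilon+(\log^2k)/k)$, the theorem follows. □
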